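# The Total Decrease of Online Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a metric graph arrive one by one, the cost of a minimum spanning tree (MST) can fall as well as rise. We ask how large the sum of all decreases can be, relative to the cost of the final MST. Known arguments place this ratio between a constant and $O(\log n)$ for $n$ nodes. We prove that its worst-case value over all metrics and arrival orders is $\Theta(\sqrt{\log n})$.

Megow, Skutella, Verschae, and Wiese conjectured a constant bound for the larger class of 2-metrics. For that class the correct order is $\Theta(\log n)$. Their conjecture would have implied that a particular greedy algorithm, which makes at most one edge swap at each new node, is constant-competitive. We show that this conclusion fails as well: on general metrics, the competitive ratio of the algorithm is $\Omega(\log\log\log n)$.

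## 1 Introduction

In the *online Minimum Spanning Tree* problem, the nodes of a metric graph are revealed over time, and an algorithm is compared with the MST of the nodes seen so far. This benchmark is not monotone. A new node may serve as a junction and make the tree cheaper. For example, if the leaves of a large star arrive before its center, then the center almost halves the cost. The cost never drops below half of an earlier value, but it may rise and fall many times.

We study the *total decrease*, that is, the sum of all drops along the sequence. If every node is charged the change in cost that it causes, this is the amount paid out in refunds. It also determines the total variation of the optimum, which equals the final cost plus twice the total decrease.

Megow, Skutella, Verschae, and Wiese [8] introduced this quantity as a tool. Their analysis of a greedy algorithm doubles the cost of certain edges, so they considered it under a relaxed triangle inequality. The question for the metric itself does not seem to have been asked: how much can a metric MST shrink in total?

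**Related Work.** Joining each new node to its nearest predecessor costs $O(\log n)$ times the optimum [5, 1]. An arrival raises the MST cost by at most the cost of this edge, so the same bound holds for the total decrease. We know of no better upper bound, and of no lower bound beyond the constant given by the star.

In [8, Conjecture 4] the total decrease is conjectured to be at most a constant times the final cost for all 2-metrics. By [8, Theorem 5], this would make a greedy algorithm with one swap per arrival constant-competitive. The swap rule of that algorithm goes back to Imase and Waxman [5]. Gu, Gupta, and Kumar [4] later obtained a constant ratio with one swap by a primal-dual method, and Maharjan et al. [7] brought the ratio below 7.035. These results concern other algorithms and do not bound the total decrease.

Our upper bound charges deviations from a straight line to the growth of length across scales. This idea comes from Jones's traveling salesman theorem [6]; see David and Schul [3] for metric spaces. We also use the ball-growing technique of Awerbuch [2]. Our lower bounds replace edges recursively, as in [5].

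**Our Contribution.** In Sect. 3 we show that, in every metric and for every arrival order, the total decrease is $O(\sqrt{\log n})$ times the final MST cost. The main step is a bound for almost straight sets, in which the logarithmic factor multiplies only the deviation from a straight line.

In Sect. 4 we construct metric instances that attain this bound up to a constant factor. Thus the conjecture of [8] fails even for metrics. For 2-metrics, a much simpler example shows that the worst case is $\Theta(\log n)$.

In Sect. 5 we change one parameter of the metric construction and obtain a lower bound of $\Omega(\log\log\log n)$ for the greedy algorithm of [8, Theorem 5]. We do not determine the exact competitive ratio of this algorithm. Our metric lower bounds use graph metrics, and we make no such claim for Euclidean instances.

## 2 Problem Definitions

Nodes $v_0,v_1,\dots,v_t$ arrive in this order, and $n=t+1\ge2$. Unless stated otherwise, the edge costs $c$ form a metric. A node at distance zero from an earlier node has no effect, so we assume that all distances are positive. For sets $A,B$ we write $c(v,A)$ and $c(A,B)$ for the minimum distances. Let $\mathrm{OPT}_s$ be the MST cost of $V_s=\{v_0,\dots,v_s\}$, and let $\Delta(v_s)=\mathrm{OPT}_s-\mathrm{OPT}_{s-1}$. With $x_+=\max\{x,0\}$, the *total increase* and the *total decrease* are

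$$\mathrm{Inc}=\sum_{s=1}^t\Delta(v_s)_+,\qquad \mathrm{Dec}=\sum_{s=1}^t(-\Delta(v_s))_+=\mathrm{Inc}-\mathrm{OPT}_t .$$

The *$r$-components* of a node set are the connected components formed by its edges of cost at most $r$. By Kruskal's algorithm, the MST cost is the integral over $r\geq 0$ of the number of $r$-components minus one. For $v=v_s$, let $g(v)=c(v,V_{s-1})$, and let $k_r(v)$ count the $r$-components of $V_{s-1}$ within distance $r$ of $v$. The arrival of $v$ changes the number of $r$-components by $1-k_r(v)$. Hence

$$\Delta(v)=g(v)-\int_{g(v)}^\infty\bigl(k_r(v)-1\bigr)\,dr, \tag{1}$$

and the integrand is non-negative.

Following [8], costs are *2-metric* if every edge costs at most twice as much as any path between its ends.

The *greedy algorithm with budget 2* maintains a spanning tree. It first joins the new node $v$ to a nearest earlier node. A swap that inserts an edge $f$ and removes an edge $h$ is *admissible* if it yields a spanning tree, $f$ is incident to $v$, and $c(f)\le c(h)/2$. If there are admissible swaps, the algorithm performs one with maximum *gain* $c(h)-c(f)$.

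## 3 An Upper Bound for Metrics

We group the distance scales into $J\approx\sqrt{\log n}$ windows, each spanning a factor of $2^J$. The nodes of one window contribute $O(\mathrm{OPT}_t)$ to the total increase, plus $O(J)$ times the deviation of the instance from straight lines at these scales. The deviations of all windows add up to $O(\mathrm{OPT}_t)$, so both terms sum to $O(J)\cdot\mathrm{OPT}_t$.

**Almost Straight Sets.** Fix $\rho>0$ and an integer $J\ge1$, and let $R=2^J\rho$. Consider a set $Y$ of nodes with their arrival order, and ignore all other nodes for now. The *price* $\pi(v)$ of $v\in Y$ is the smallest of the following values:

- $R$;
- the distance from $v$ to the earlier nodes, if there are any;
- $c(v,A)+c(v,B)-c(A,B)$, for any partition of the earlier nodes into non-empty sets $A,B$ with $c(A,B)\le R$.

Prices are non-negative by the triangle inequality.

The *detour* of a walk is its length minus the distance between its ends. Fix a Hamiltonian path of $Y$ with length $\ell$ and detour $\delta$, and identify each node with its position in $[0,\ell]$ along the path. For nodes $x\le y$ let $\delta(x,y)=y-x-c(x,y)\ge0$. The triangle inequality gives $\delta(x,z)\ge\delta(x,y)+\delta(y,z)$ for $x\le y\le z$. Thus the detour of an interval is at least the total detour of any subintervals with disjoint interiors.

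At any time, the nodes present, together with $0$ and $\ell$, divide $[0,\ell]$ into *gaps*. Each node $v\notin\{0,\ell\}$ splits a gap $[y,z]$ into two *parts*. Let

$$\eta(v)=\delta(y,z)-\delta(y,v)-\delta(v,z)\ge 0 .$$

The final gaps have detour zero, so $\sum_v\eta(v)=\delta$. Define a measure $\mu$ by placing, for each such $v$, mass $\eta(v)$ on each of $y$, $v$, and $z$. Its total mass is $3\delta$.

**Lemma 1.** *Let $[y,z]$ be a gap at some time, and let $a\le y$ and $b\ge z$ be nodes. Then*
$$\delta(a,b)-\delta(y,z)\le\mu[a,y]+\mu[z,b].$$
*In particular, $\delta(a,b)\le\mu[a,b]$ for all nodes $a<b$.*

*Proof.* The gaps of all times form a binary tree under inclusion. Let $H$ be the smallest gap containing $[a,b]$. We may assume $H\ne[y,z]$. Let $\mathcal S$ consist of the gaps within $H$ that are eventually split, meet the open interval $(a,b)$, and are not contained in $[y,z]$.

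Performing the splits in $\mathcal S$ divides $H$ into $[y,z]$, some gaps disjoint from $(a,b)$, and some final gaps. Let $\delta'$ be the total detour of the gaps of the second kind, and let $\eta(\mathcal S)$ be the sum of $\eta$ over these splits. The detour of $H$ equals $\eta(\mathcal S)+\delta(y,z)+\delta'$, and it is at least $\delta(a,b)+\delta'$. Hence $\delta(a,b)-\delta(y,z)\le\eta(\mathcal S)$.

Neither part of a gap in $\mathcal S$ contains $[a,b]$, so an end or the splitting node of that gap lies in $(a,b)$. This point is not in $(y,z)$, because $[y,z]$ lies within one part of the gap or outside its interior. Thus every split in $\mathcal S$ places its mass on $[a,y]\cup[z,b]$ at least once. For the second statement, choose a final gap as $[y,z]$. □

Call a closed interval $I$ of positive length *dense* if $\mu(I)\ge|I|/2$. The components of the union of all dense intervals are the *knots*. Since $\mu$ has finite support, finitely many dense intervals cover this union, and a minimal such cover contains no point more than twice. The knots therefore have total length at most $12\delta$.

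If a node $x$ lies in a knot $Q$ and is not the first to arrive there, let $e(x)$ be the minimum of $R$ and its distance to the earlier nodes in $Q$. For all other nodes set $e(x)=0$. At most $|Q|/r$ nodes of $Q$ have $e(x)>r$. Integrating over $r\in[\rho,R]$ gives

$$\sum_{x\in Y}e(x)\le\rho|Y|+12J\delta. \tag{2}$$

A gap has *class* $i\in\{1,\dots,J\}$ if its length is in $(2^{i-1}\rho,2^i\rho]$. It is *regular* if it has a class, contains neither $0$ nor $\ell$, and is not contained in a knot. At most one part of a gap has the same class as the gap. Hence the regular gaps of one class form maximal *chains*, in which each gap is a part of its predecessor. The first gaps of these chains have disjoint interiors.

While the current gap of a chain is $[y,z]$, let $A$ be the set of nodes present in $[0,y]$, let $B$ be the set of those in $[z,\ell]$, and let $D=c(A,B)$. The value $D$ never increases along the chain. If a node arrives outside the current gap and lowers $D$ by $p>0$, we call this a *side step* of size $p$. On a line there would be no side steps.

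**Lemma 2.** *The side steps of all chains have total size $O(\rho|Y|+J\delta)$.*

*Proof.* By symmetry it suffices to consider side steps by nodes $x<y$. Let $b\in B$ be nearest to $x$, and put $\tau=(y-x)+(b-z)$. Since $c(x,b)<c(y,z)$, we have $\delta(x,b)-\delta(y,z)>\tau$. By Lemma 1, one of $[x,y]$ and $[z,b]$ has mass at least $\tau/2$. That interval lies in a knot $Q$ with $|Q|\ge\tau$.

Suppose first that $[x,y]\subseteq Q$. The gap is regular, so $z\notin Q$ and all earlier nodes of $Q$ belong to $A$. Hence $p\le e(x)$. Moreover, $x$ determines the gap, since $y$ is the rightmost node present in $Q$. These side steps are therefore bounded by (2).

In the remaining case we have $[z,b]\subseteq Q$, $y\notin Q$, and $y-x\le|Q|$. Fix a chain and a knot $Q$, and number their side steps of this kind $1,\dots,m$ in order of time. Let step $i$ have node $x_i$, gap $[y_i,z_i]$, and size $p_i$. Let $B_i$ be the set of nodes present in $Q$ at that time, and define

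$$\varphi_i(u)=u+c(u,B_i)\qquad(u\in Y).$$

This function is non-decreasing in $u$. Just before step $i$ we have $D\le c(y_i,B_i)$, and just after step $k$ we have $D=c(x_k,B_k)$. Consequently,

$$p_i+\dots+p_k\le\varphi_i(y_i)-\varphi_k(x_k)\qquad\text{if } i\le k\text{ and }x_k<y_i. \tag{3}$$

We divide the steps into groups, starting from the back. Given the last ungrouped step $k$, take the smallest $i$ with $y_i>x_k$ and form the group $i,\dots,k$. If the preceding group starts with step $i'$, then $y_{i'}\le x_k$. A node $u$ arriving in $Q$ after step $i'$ lowers the distance from $y_{i'}$ to the nodes present in $Q$ by at most $e(u)$. Thus

$$\varphi_{i'}(y_{i'})\le\varphi_k(x_k)+\sum_u e(u), \tag{4}$$

where $u$ ranges over the arrivals in $Q$ between steps $i'$ and $k$. Each arrival occurs in at most two of these sums. Furthermore, every step $i$ satisfies

$$\begin{aligned}
\varphi_i(y_i)&\le z_i-\delta(y_i,z_i)\le z_1-\delta(y_m,z_m),\\
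\varphi_i(x_i)&\ge z_i-\delta(y_i,z_i)-3|Q|\ge z_1-\delta(y_1,z_1)-4|Q|.
\end{aligned}$$

We add (3) over all groups, cancel consecutive terms by (4), and apply these bounds to the two terms that remain. This yields

$$\sum_{i=1}^m p_i\le\delta(y_1,z_1)-\delta(y_m,z_m)+4|Q|+2\sum_u e(u), \tag{5}$$

where $u$ now ranges over the arrivals in $Q$ between steps $1$ and $m$.

It remains to add (5) over chains and knots. Along a chain, the right end of the gap moves only to the left, so different knots are used in disjoint periods. The differences of detours in (5) thus sum to at most the detour of the first gap of the chain. This gives at most $\delta$ per class.

For a fixed knot $Q$, at most one gap at a time starts to the left of $Q$ and ends in $Q$, and these gaps are nested. So $Q$ is used by at most one chain per class, and by different chains in disjoint periods. Its remaining terms sum to at most $4J|Q|+2\sum_{u\in Q}e(u)$. The lemma follows from (2). □

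**Lemma 3.** $\sum_{v\in Y}\pi(v)=O(R+\ell+\rho|Y|+J\delta)$.

*Proof.* The nodes $0$ and $\ell$ and the node that splits $[0,\ell]$ cost at most $3R$. Any other node that splits a gap containing $0$ or $\ell$ costs at most the amount by which this outer gap shrinks. These amounts sum to at most $\ell$.

Every remaining node $v$ splits a gap $[y,z]$ whose ends are present, so $\pi(v)\le\min\{R,v-y,z-v\}$. If this gap is not regular, there are three possibilities.

- Gaps of length at most $\rho$ contribute at most $\rho|Y|$.
- Gaps longer than $R$ contribute at most $2\ell$. Indeed, at most $\ell/R$ of them have two parts longer than $R$, and the shorter parts of the others have disjoint interiors.
- Gaps of one class that lie within knots contribute at most $12\delta$, since their shorter parts have disjoint interiors.

For regular gaps, consider a chain and the potential $\Phi=z-y-D\ge0$. Suppose that $v$ splits the current gap and the chain continues with $[v,z]$. Then $D$ becomes $\min\{D,c(v,B)\}$, so $\Phi$ drops by

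$$\min\{v-y,\;v-y+c(v,B)-D\}\ge\pi(v).$$

The case $[y,v]$ is symmetric. If the chain ends with this split, then $\pi(v)\le c(v,A)+c(v,B)-D\le\Phi$. Between splits, $\Phi$ changes only through side steps. Hence the prices along the chain are covered by its side steps and the initial value of $\Phi$.

To bound the initial value, let $a\in A$ and $b\in B$ attain $D$. The interval $[a,b]$ contains a regular gap, so it is not dense. By Lemma 1,

$$\Phi\le\delta(a,b)\le\mu[a,b]<(b-a)/2.$$

This also shows that $b-a<2c(a,b)\le2(z-y)$. Within one class, every point therefore lies in $O(1)$ of the intervals $[a,b]$, and the initial values sum to $O(\delta)$. Lemma 2 completes the proof. □

**Reduction to Almost Straight Sets.** We return to the whole instance. Let

$$J=\lceil\sqrt{\log_2n}\,\rceil,\qquad K=2^J,\qquad L=2\,\mathrm{OPT}_t .$$

Shortcutting a doubled MST gives a Hamiltonian path of $V_t$ with positions in $[0,L)$. For $j=0,\dots,J$, divide $[0,L)$ into $K^j$ equal half-open cells, and let $N_j$ contain the first node to arrive in each non-empty cell. Then $N_0\subseteq\dots\subseteq N_J$ and $|N_j|\le K^j$. Every node has a *representative* in $N_j$ that arrives no later and is within distance $L/K^j$.

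Embed $V_t$ isometrically in $\mathbb R^n$ with the maximum norm, by $v\mapsto(c(v,v_s))_s$. Let $S_j$ be the length of a shortest Steiner tree for $N_j$ in this space. Then $S_0\le\dots\le S_J\le L$.

Fix $j\ge2$, and put $\rho=L/K^j$ and $R=K\rho$. We view a shortest Steiner tree for $N_j$ as a continuous tree and cut it into at most $L/R$ subtrees of length at most $3R$, called *blocks*. To do so, root the tree, repeatedly cut off lowest branches at a common point with total length between $R$ and $2R$, and add the final remainder to the last block. A tree shorter than $R$ is a single block. Assign each node of $N_j$ to one block containing it. Two blocks are *adjacent* if their distance is at most $R$.

We group the blocks into *clusters* by ball growing. Choose a remaining block, and let $U_i$ be the set of blocks reachable from it in at most $i$ steps through remaining blocks. Take the least $i$ with $|U_{i+2}|\le(1+1/J)|U_i|$. Since there are at most $2^{J^2}$ blocks, $i=O(J^3)$. *Mark* the blocks of $U_{i+2}\setminus U_i$, remove $U_{i+1}$ as a new cluster, and repeat.

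Each cluster is connected under adjacency and has diameter $O(J^3R)$. At most $L/(JR)$ blocks are marked, and they include every block adjacent to a block of another cluster. Let $Y_C$ be the set of nodes of $N_j$ assigned to cluster $C$.

**Lemma 4.** *The non-empty sets $Y_C$ have Hamiltonian paths with total length $O(L)$ and total detour at most $2(S_j-S_{j-2})+O(L/J)$.*

*Proof.* The blocks of a cluster $C$ form a forest. If it has several components, then each touches another cluster and so contains a marked block. We join the components into a tree $T_C$ by segments of length at most $R$. The trees have total length $\sum_C|T_C|\le S_j+L/J$.

Take two points of $C$ at distance $\operatorname{diam}C$. Some walk between them covers $T_C$ and has length at most $2|T_C|-\operatorname{diam}C$. Trimming and shortcutting a walk increase neither its length nor its detour. We obtain a Hamiltonian path of $Y_C$ with length at most $2|T_C|$ and detour at most $2(|T_C|-\operatorname{diam}C)$. It remains to show that

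$$S_{j-2}\le\sum_C\operatorname{diam}C+O(L/J). \tag{6}$$

We may assume $|N_{j-2}|\ge2$. Link two clusters if they share a point of the Steiner tree, and take a minimal tree of links that connects the clusters holding nodes of $N_{j-2}$. Give each cluster $C$ in this tree one *port* for each incident link, placed at the shared point, and one for each of its nodes in $N_{j-2}$. The numbers of ports satisfy $q_C\ge2$ and $\sum_C(q_C-2)=|N_{j-2}|-2$.

Joining the ports of each cluster connects $N_{j-2}$ at cost at most $\sum_C(q_C-1)\operatorname{diam}C$. This exceeds the sum of the diameters by at most $K^{j-2}\cdot O(J^3R)=O(J^3L/2^J)=O(L/J)$, which proves (6). □

For $v\in Y_C$, let $\pi(v)$ be its price within $Y_C$. The true increase can exceed the price, because two sets that are separated within a cluster may be connected outside it. The next lemma bounds this error.

**Lemma 5.** $\sum_{v\in N_j\setminus N_{j-1}}\Delta(v)_+\le\sum_{v\in N_j}\pi(v)+O(L)$.

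*Proof.* Call an $r$-component of the nodes present in $Y_C$ *open* if it contains a node assigned to a marked block. Let $w(v)$ be the Lebesgue measure of the set of $r\in[\rho,R]$ for which the arrival of $v$ joins two open $r$-components of its cluster.

For fixed $r$, the number of open components grows only when a node arrives in a marked block at distance more than $r$ from all earlier nodes of that block. It then grows by one. A block has length at most $3R$, so this happens at most $7R/r$ times per marked block. Hence at most $7L/(Jr)$ arrivals join two open components. Integration gives $\sum_vw(v)\le7L$.

Since $\rho|N_j|\le L$, it suffices to prove

$$\Delta(v)\le\pi(v)+2\rho+w(v)\qquad\text{for }v\in N_j\setminus N_{j-1}. \tag{7}$$

Such a node has $g(v)\le R$. If $\pi(v)$ is given by one of the first two options, then $\Delta(v)\le g(v)\le\pi(v)$. Otherwise let $A,B$ be the partition attaining $\pi(v)$, and let $a\in A$ and $b\in B$ be nearest to $v$. Consider any $r$ with

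$$\max\{c(v,a),c(v,b)\}\le r<c(A,B)-2\rho .$$

Suppose that $k_r(v)=1$. Then a path of earlier nodes, with edges of cost at most $r$, joins $a$ and $b$. Passing to representatives gives such a path in $N_j$ with edges of cost at most $r+2\rho<c(A,B)\le R$. This path must leave $Y_C$, and it can leave and enter only at marked blocks. So $a$ and $b$ lie in distinct open $(r+2\rho)$-components, which $v$ joins.

Thus $k_r(v)\ge2$ throughout the stated range, except on a set of measure at most $w(v)$. Together with $g(v)\le\min\{c(v,a),c(v,b)\}$, Equation (1) yields (7). □

Combining Lemmas 3–5 gives the upper bound.

**Theorem 1.** *For every metric on $n\ge2$ nodes and every arrival order,*
$$\mathrm{Dec}\le\mathrm{Inc}=O(\sqrt{\log n})\cdot\mathrm{OPT}_t .$$

*Proof.* For $j\ge2$ there are at most $L/R$ clusters, and $\rho|N_j|\le L$. By the three lemmas, the nodes of $N_j\setminus N_{j-1}$ contribute $O(L+J(S_j-S_{j-2}))$ to $\mathrm{Inc}$. The sum over $j=2,\dots,J$ is $O(JL)$.

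At most $L/r$ nodes have $g(v)>r$, so $N_1$ contributes at most $\int_0^L\min\{K,L/r\}\,dr=O(JL)$. Each node outside $N_J$ has $g(v)\le L/K^J\le L/n$, so these nodes contribute at most $L$. □

## 4 Lower Bounds

### 4.1 A Matching Construction for Metrics

In our construction, a path grows towards a short segment without getting closer to the nodes already present on it. After each advance, a midpoint of the segment arrives. It can be inserted into the segment for free, and it shortens the connection to the path.

Fix $k\ge3$ and let $m=2^k-1$. Let $\beta_1,\dots,\beta_m$ be the numbers $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, ordered by denominator. Let $\varepsilon_i$ be the reciprocal of the denominator of $\beta_i$, so that $\sum_i\varepsilon_i=k/2$. Choose lengths $\ell_1,\dots,\ell_m$ with

$$\ell_m=2,\qquad \ell_{i-1}\ge\ell_i+\varepsilon_i\quad(2\le i\le m), \tag{8}$$

and put $\lambda=2\ell_1\ge6$. The *gadget* is a graph with two terminals $a,b$ and the following parts.

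- The *screen* is a path with nodes at the points $0,\beta_1,\dots,\beta_m,1$ of the unit segment, joined in increasing order.
- The *stalk* is an edge of length 2 from $b$ to the screen node $0$.
- The *wire* is a path that starts at $a$, visits nodes $w_1,\dots,w_m$, and ends at $w_m$. Node $w_i$ lies at position $x_i=\lambda-\frac32-\ell_i-2\varepsilon_i$. These positions are positive and increasing. We subdivide the wire so that its edges have length at most 1.
- *Rung* $i$ is an edge $w_i\beta_i$ of length $\ell_i$.

The gadget has $O(2^k+\lambda)$ nodes. Its terminals are at distance $\min_i(x_i+\ell_i+\beta_i+2)=\lambda$, because $\beta_i-2\varepsilon_i\ge-\frac12$ with equality for $i=1$.

The instance starts with one wire edge of length 1, whose ends arrive first. In each of $\lceil\lambda\rceil$ generations we replace the current wire edges, one after another, by copies of the gadget. An edge of length $\sigma\lambda$ receives a copy scaled by its *unit* $\sigma$. The nodes of a copy arrive as follows: first the screen nodes $0$ and $1$, and then, for $i=1,\dots,m$, the new wire nodes up to $w_i$ in order, followed by $\beta_i$.

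Costs are shortest-path distances. A replacement does not change the distances between existing nodes. The number $n$ of nodes satisfies

$$\log n=O\bigl(\lambda\log(2^k+\lambda)\bigr). \tag{9}$$

**Lemma 6.** *The units of all copies sum to at least $1/8$, and the final MST costs less than 2.*

*Proof.* We have $\lambda-4\le x_m\le\lambda-\frac72$. Each copy therefore reduces the total length of wire edges by between $\frac72\sigma$ and $4\sigma$. In the end this length is at most $(1-\frac7{2\lambda})^{\lambda}<\frac12$. So the sum of the units lies between $\frac18$ and $\frac27$.

The remaining wire edges, together with the screen, stalk, and last rung of every copy, connect all nodes. Their length is less than $\frac12+5\cdot\frac27<2$. □

Now consider one copy, replacing an edge $ab$, and measure lengths in its unit. A *wide cut* is a partition $(A,B)$ of the graph before the replacement, with $a\in A$ and $b\in B$, whose crossing edges all have length at least $\lambda$.

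A wide cut always exists. For the initial edge this is trivial. Otherwise, let one side consist of the parent copy's wire beyond $ab$, including the copies already inserted there. Apart from $ab$, only rungs of the parent cross this cut, and they are longer than $ab$.

We extend a wide cut to the new copy by adding its wire to $A$ and its screen to $B$.

**Lemma 7.** *Fix a wide cut. Until $\beta_i$ arrives, the nodes present in $A$ and those present in $B$ are at distance at least $\ell_i+\varepsilon_i$. When $\beta_i$ arrives, its unique nearest node present in $A$ is $w_i$, at distance $\ell_i$.*

*Proof.* Follow a path from a node present in $A$ to its first crossing edge. If this edge lies outside the copy, or is a rung $j<i$, then it has length at least $\ell_i+\varepsilon_i$.

Otherwise it is a rung $j\ge i$. The path has then followed the wire from $w_i$ to $w_j$, so its length up to $\beta_j$ is at least

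$$x_j-x_i+\ell_j=\ell_i+2\varepsilon_i-2\varepsilon_j\ge\ell_i .$$

The length exceeds $\ell_i$ unless the path starts at $w_i$. This proves the second statement.

For the first statement, we are done if $\varepsilon_j\le\varepsilon_i/2$. If $\varepsilon_j=\varepsilon_i$, then $\beta_j$ has not arrived and is at distance at least $\varepsilon_i$ from every node present. □

**Theorem 2.** *For all sufficiently large $n$ there is a metric instance with at most $n$ nodes and $\mathrm{Dec}=\Omega(\sqrt{\log n})\cdot\mathrm{OPT}_t$.*

*Proof.* Choose equality in (8). Then $\lambda=k+3$, so by (9) the instance has $2^{O(k^2)}$ nodes.

Consider the arrival of $\beta_i$ in some copy. The screen is at distance at least 2 from all other nodes, so $g(\beta_i)=\varepsilon_i$. For $r\in[\varepsilon_i,2\varepsilon_i)$, the two screen neighbors of $\beta_i$ lie in different $r$-components. For $r\in[\ell_i,\ell_i+\varepsilon_i)$, Lemma 7 separates $w_i$ from these neighbors. Thus $k_r(\beta_i)\ge2$ on two disjoint intervals of length $\varepsilon_i$, and (1) gives $\Delta(\beta_i)\le-\varepsilon_i$.

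A copy with unit $\sigma$ therefore contributes at least $k\sigma/2$ to the total decrease. By Lemma 6, $\mathrm{Dec}\ge k/16\ge\frac k{32}\mathrm{OPT}_t$. □

### 4.2 The 2-Metric Scenario

Theorem 1 does not extend to the cost functions considered in [8, Conjecture 4].

**Theorem 3.** *Over 2-metric instances with at most $n$ nodes, the worst-case value of $\mathrm{Dec}/\mathrm{OPT}_t$ is $\Theta(\log n)$.*

*Proof.* A 2-metric is within a factor 2 of its shortest-path metric. The upper bound therefore follows from $\Delta(v)\le g(v)$ and the bound $\sum_vg(v)=O(\log n)\cdot\mathrm{OPT}_t$ for metrics [5].

For the lower bound, let the points $0$ and $1$ arrive in round 0, and the odd multiples of $2^{-j}$ in $(0,1)$ in round $j$. Edge $xy$ costs $2|x-y|$ if its later end arrives in an odd round, and $|x-y|$ otherwise. These costs are 2-metric. After an even round the MST costs 1. After an odd round $j$, each of the $2^j$ tree edges costs at least $2^{1-j}$, so the MST costs at least 2. Every second round thus adds at least 1 to the total decrease. □

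## 5 Application to the Greedy Algorithm with Budget 2

The failure of the conjecture does not by itself rule out a constant ratio for the greedy algorithm. To rule it out, we let the rung lengths halve. Every midpoint of a screen then offers a large swap, and the algorithm never spends its swap on repairing the screen.

**Theorem 4.** *On metric instances with at most $n$ nodes, the greedy algorithm with budget 2, as defined in Sect. 2, has competitive ratio $\Omega(\log\log\log n)$, however it breaks ties.*

*Proof.* Use the construction of Sect. 4.1 with $\ell_i=2^{m-i+1}$. Then $\lambda=2^{2^k}$, and (9) gives $\log_2\log_2\log_2 n\le k+O(1)$.

Call a tree edge a *screen edge* if both its ends lie in one screen. We show that the following holds between replacements.

(P) *Every current wire edge belongs to the tree. Each tree edge $h$ other than a screen edge is a shortest graph edge across the cut obtained by deleting $h$ from the tree.*

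This is true initially. Consider the copy replacing $ab$, again measured in its unit. By (P), deleting $ab$ from the tree gives a wide cut.

We claim that, while the copy arrives, the tree outside it does not change. Inside it, the tree consists of the wire edges and the stalk, as far as their ends are present, the greedy edges within the screen, and one *bridge* across the wide cut. The bridge is $ab$ at first, and it becomes rung $i$ when $\beta_i$ arrives. So it has length $2\ell_i$ whenever $\beta_i$ is the next midpoint.

Assume this before the arrival of $v$. The greedy edge of $v$ is a wire edge, the stalk, or a screen edge, as claimed. We examine which edge $h$ a swap can remove.

*Edges other than the bridge and the screen edges.* Extend the cut of $h$ to the whole copy by placing the missing wire nodes with the last wire node present, and the missing screen nodes with the screen. If $h$ lies outside the copy, then the copy is on one side, and (P) applies. If $h$ lies inside, it has length at most 2. Any other graph edge across its cut is then a rung of the copy or an outside edge across the wide cut, and has length at least 2. In both cases, every edge $f$ across the cut has $c(f)\ge c(h)$. No admissible swap removes $h$.

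*Edges of a screen that does not contain $v$.* The cycle closed by $f$ would contain a tree edge leaving that screen. This edge is longer than $h$, so removing it instead would be admissible and have larger gain. The algorithm does not remove $h$.

*The bridge and the edges of the current screen.* Suppose that $v$ is not a midpoint. By Lemma 7, every edge from $v$ across the wide cut costs more than half the bridge. Moreover, the only screen edge that a swap could remove is the greedy edge of screen node $1$, and removing the greedy edge is never admissible. So no swap occurs. If $v=\beta_i$, then replacing the bridge by rung $i$ is admissible and has gain $\ell_i\ge2$. By Lemma 7, it is the unique best swap that removes the bridge. Removing an edge of the current screen has gain less than 1. Hence the algorithm replaces the bridge by rung $i$.

This proves the claim. When the copy is complete, its bridge has length 2, so the argument of the first case applies to the bridge as well. This restores (P).

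It follows that no screen edge is ever removed. The greedy edges of the midpoints cost $k\sigma/2$ in a copy with unit $\sigma$. By Lemma 6, the final tree costs at least $k/16$, while the optimum costs less than 2. □
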